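\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hp}{\mathcal{H}_+}
\newcommand{\Hm}{\mathcal{H}_-}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Multivariable analytic interpolation with complexity constraints:\\
Assigning all spectral zeros by convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strictly positive real $\ell\times\ell$ function subject to $n+1$ full matrix interpolation conditions can be chosen to have McMillan degree at most $\ell n$ and, counting cancellations, $\ell n$ spectral zeros. The known well-posed methods place $n$ zeros, each repeated $\ell$ times. We show that all $\ell n$ zeros can be placed anywhere in the open unit disc in a well-posed way whenever the Pick matrix is positive definite. For each division of the zeros into $\ell$ ordered groups of $n$, exactly one interpolant has these zeros and a certain triangular structure. It is a real-analytic function of the data and the zeros, and it is computed by solving $\ell$ strictly convex optimization problems in succession. It is real if the data and each group are self-conjugate. In this way we obtain an $\ell n$-parameter family of solutions of the multivariable Covariance Extension Equation for all such data. The construction extends to unequal row degrees that are at least $n$, and this bound cannot be lowered.
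\end{abstract}

\section{Introduction}\label{intro}

Many questions in spectral estimation and robust control call for a rational $\ell\times\ell$ function $F$, without poles in the closure of the open unit disc $\D$, such that
\begin{equation}\label{pos}
F+F^*>0\quad\text{on the unit circle }\T
\end{equation}
and
\begin{equation}\label{interp}
\frac{1}{k!}F^{(k)}(z_j)=W_{jk},\qquad j=0,\dots,m,\quad k=0,\dots,n_j-1 .
\end{equation}
Here $F^*(z):=\overline{F(1/\bar z)}\,'$, the prime denotes transposition, and the nodes $z_j\in\D$ are distinct. We use the customary normalization $z_0=0$, $W_{00}=\frac12I$, and assume that $n:=\sum_jn_j-1$ is positive. Complex data are allowed, and we call the data \emph{real} if the conditions \eqref{interp} are invariant under conjugation. The nodes are fixed throughout. The set $\mathcal W_+$ of all $W=(W_{jk})$ for which a solution exists is open and convex. It consists of the data with a positive definite generalized Pick matrix \cite{BLN,CL19}.

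As in \cite{CL19}, we look for solutions
\begin{equation}\label{FAB}
F=\tfrac12A^{-1}B,\qquad A(0)=B(0)=I,
\end{equation}
where $A$ and $B$ are matrix polynomials of degree at most $n$ and $\det A$ has no zeros in $\bar\D$. The McMillan degree of $F$ is then at most $\ell n$. Condition \eqref{pos} amounts to a factorization
\begin{equation}\label{Psi}
\Psi:=\tfrac12(AB^*+BA^*)=\Sigma RR^*\Sigma^*,
\end{equation}
where $R$ is constant and nonsingular and $\Sigma$ is a matrix polynomial with the same properties as $A$. The \emph{spectral zeros} are the points $\zeta_1,\dots,\zeta_{\ell n}\in\D$ in
\begin{equation}\label{zeros}
\det\Sigma(z)=\prod_{k=1}^{\ell n}(1-\zeta_kz).
\end{equation}
As in the scalar theory, some of them may cancel in the spectral factor $V=A^{-1}\Sigma R$ of $F+F^*$. (Our polynomials are the reversals of those denoted by the same letters in \cite{CL19}.)

For $\ell=1$ the problem goes back to Kalman \cite{Kalman}. Each choice of the $n$ spectral zeros then corresponds to one and only one solution, which varies smoothly with the data and the zeros \cite{Gthesis,G87,BLGM,BGL}. It can be found by convex optimization \cite{BGuL,BGL} or from a Riccati-type equation, the Covariance Extension Equation (CEE) \cite{BL97,CL20}. This is what makes the spectral zeros useful as design parameters.

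For $\ell>1$ the same conclusions were obtained by Blomqvist, Lindquist and Nagamune \cite{BLN} when $\Sigma=\sigma I$ with $\sigma$ scalar; see also \cite{FPZ}. Only $n$ zeros are then free, and each is repeated $\ell$ times. For covariance extension, topological degree theory shows that $\Psi$ can be prescribed up to a constant congruence, so that every set of zeros does occur \cite{Gthesis,ZB}. That argument provides no uniqueness, no continuous selection and no convex problem. For a related parameterization by matrix priors \cite{G06,TG}, a numerical counterexample to uniqueness is given in \cite{Zhu}. Cui and Lindquist \cite{CL19,CL20} derived a multivariable CEE with a general $\Sigma$ as its parameter. They left its solvability open, had to assume equal observability indices, and suspected that the assignability of spectral zeros known from the scalar case is lost.

In this paper we show that it is not lost. Let $W\in\mathcal W_+$, and divide any $\ell n$ points of $\D$ into $\ell$ ordered groups of $n$. We prove that exactly one pair $(A,B)$ has these spectral zeros and satisfies two triangularity conditions (Theorem~\ref{main}). This pair is real-analytic in the data and the zeros, and it is obtained from $\ell$ strictly convex problems, each of the same size as in the scalar case. It is real when the data are real and each group is self-conjugate. A self-conjugate set of zeros can be so divided precisely when $n$ is even or at least $\ell$ of the zeros are real. We prescribe the locations of the zeros and not their directions, so the family has $\ell n$ of the $\ell^2n$ parameters of the whole solution set. Theorem~\ref{general} contains both this result and that of \cite{BLN}, and it also admits unequal row degrees $t_i\ge n$.

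The proof has two steps. First we replace the problem by an equivalent one, in which the interpolation conditions are imposed at the reflected points $1/\bar z_j$. Then we show that the reflected problem can be solved one row at a time. Whichever zeros are given to the first row, the other rows satisfy a reflected problem of the same kind, and the norm of its data is no larger than before.

Section~\ref{prel} contains notation and the central solution. In Section~\ref{scalar} we review the case $\Sigma=\sigma I$ in the rectangular form that we need. The reflection and the deflation are developed in Section~\ref{matrix}. Section~\ref{results} contains the main results, the algorithm and the consequences for the CEE. An example follows in Section~\ref{example} and some remarks in Section~\ref{conclusion}.

\section{Preliminaries}\label{prel}

All functions are rational and have no poles on $\T$. We write $\int$ for the mean over $\T$, $\|X\|^2:=\int\tr XX^*$, and $\|X\|_\infty$ for the maximum over $\T$ of the spectral norm. Let $\Hp$ be the space of functions without poles in $\bar\D$, and $\Hm$ the space of those that have all their poles in $\D$ and vanish at infinity. A matrix belongs to a space if its entries do. A square matrix $X$ is \emph{outer} if $X$ and $X^{-1}$ belong to $\Hp$.

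For $t\ge n$ put
\[
\tau(z):=\prod_{j=0}^m(1-\bar z_jz)^{n_j},\qquad
\phi_t(z):=\frac{z^{t-n}}{\tau(z)}\prod_{j=0}^m(z-z_j)^{n_j}.
\]
Then $\phi_t$ is a Blaschke product with $\phi_t(0)=0$, and the space
\[
\K_t:=\Hp\cap\phi_t\Hm=\{p/\tau\mid p\text{ is a polynomial of degree at most }t\}
\]
contains the constants. We have the orthogonal decompositions $\Hp=\K_t\oplus\phi_t\Hp$ and $\phi_t\Hm=\Hm\oplus\K_t$. The orthogonal projections onto $\Hp$ and $\K_t$ are denoted $\pi_+$ and $\pi_{\K_t}$. When $t$ is fixed we omit it, and $X\equiv Z$ means that $X-Z\in\phi\Hp$. Three elementary facts will be used often.
\begin{enumerate}
\item[(F1)] If $X\in\Hp$, multiplication by $X^*$ maps $\Hm$ into itself and $\phi\Hm$ into itself.
\item[(F2)] If $X,Z\in\Hp$ are square and $XX^*>ZZ^*$ on $\T$, then $X$ is outer if and only if $X-Z$ is. Indeed, $\det(X-\lambda Z)$ has no zeros on $\T$ for $0\le\lambda\le1$.
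\item[(F3)] A function $Q$ that is positive definite on $\T$ can be written $Q=X^*X$ with $X$ outer, and $X$ is unique up to a constant unitary left factor. We call $X$ \emph{normalized} if $X(0)$ is lower triangular with positive diagonal.
\end{enumerate}

We say that a function depends \emph{analytically} on finitely many real parameters if it is real-analytic as a map into the Wiener algebra. This property is preserved by sums, products, adjoints, inverses and the projections above. It is also preserved when we pass to the normalized factor in (F3). This follows from the analytic implicit function theorem, since the linearized equation $Z+Z^*=X^{-*}\delta Q\,X^{-1}$, where $Z=\delta X\,X^{-1}$, has exactly one analytic solution for which $Z(0)$ is lower triangular with real diagonal.

Let $\cC^{p\times q}$ be the set of $p\times q$ functions $T\in\Hp$ with $T(0)=0$ and $\|T\|_\infty<1$, and let $\cJ:=\diag(I_p,-I_q)$. A matrix $\Theta$, partitioned as $\cJ$, will be called a \emph{chain matrix} if
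\begin{equation}\label{chain}
\Theta\in\Hp,\quad \Theta\cJ\Theta^*=\cJ,\quad \Theta_{11}\text{ and }\phi\Theta_{22}^*\text{ are outer},\quad \Theta_{12}(0)=0,\quad\Theta_{21}(0)=0 .
\end{equation}
The following lemma is classical \cite{BGR,FF}. We include a proof to fix the normalization.

\begin{lemma}\label{central}
For each $T\in\cC^{p\times q}$ there is a chain matrix $\Theta$ with $\Theta_{11}^{-1}\Theta_{12}\equiv T$ such that $\Theta_{11},\Theta_{12}\in\K$ and $\Theta_{11}$ is normalized. It can be chosen to depend analytically on $T$, and only on the class of $T$ modulo $\phi\Hp$.
\end{lemma}

\begin{proof}
The operator $\cT a:=\pi_\K(aT)$ acts row by row on matrices over $\K$. It is a strict contraction, with adjoint $\cT^*b=\pi_+(bT^*)$. Let $a$ solve $a-\cT^*\cT a=I_p$, and put $b:=\cT a$. Then $b\equiv aT$ and $h:=a-I-bT^*\in\Hm$. Hence
\[
aa^*-bb^*=a^*+ha^*-b(b-aT)^*\in a(0)^*+\Hm .
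\]
Being Hermitian on $\T$, this function is constant. For a constant row $v\ne0$ we have $va\neq0$, and so $\|va\|>\|vb\|$. Thus the constant is positive definite, and $\det a$ has no zeros on $\T$. The same is true when $T$ is replaced by $\lambda T$, $0\le\lambda\le1$, and $a=I$ for $\lambda=0$. Therefore $a$ is outer.

The same construction for $T'$ gives, after transposition, $\tilde a,\tilde b\in\K$ such that $\tilde a$ is outer, $\tilde b\equiv T\tilde a$, $\tilde h:=\tilde a-I-T^*\tilde b\in\Hm$, and $\tilde a^*\tilde a-\tilde b^*\tilde b$ is constant and positive definite. In the identity
\[
a\tilde b-b\tilde a=(I+h)\tilde b-b(I+\tilde h)
\]
the left member lies in $\phi\Hp$ and the right member in $\phi\Hm$, so both vanish. Now multiply $a,b$ from the left by a constant matrix so that $aa^*-bb^*=I$ and $a$ is normalized, and multiply $\tilde a,\tilde b$ from the right by $(\tilde a^*\tilde a-\tilde b^*\tilde b)^{-1/2}$. Since $\phi k^*\in z\Hp$ for $k\in\K$, the matrix
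\[
\Theta:=\begin{bmatrix}a&b\\ \phi\tilde b^*&\phi\tilde a^*\end{bmatrix}
\]
has the required properties.
\end{proof}

We call a pair $(A,B)$ of $\ell\times\ell$ matrix polynomials \emph{admissible} if $A(0)=B(0)=I$, $A$ is outer, and $\Psi=\frac12(AB^*+BA^*)$ is positive definite on $\T$. It \emph{interpolates} $W$ if \eqref{FAB} satisfies \eqref{interp}. Let $\mathcal P_n$ be the set of admissible pairs of degree at most $n$, and $\mathcal S_t$ the set of scalar outer polynomials $\sigma$ of degree at most $t$ with $\sigma(0)=1$.

Given $W\in\mathcal W_+$, take any solution $F_0$ of \eqref{pos} and \eqref{interp}, and put
\begin{equation}\label{T}
T:=(F_0+\tfrac12I)^{-1}(F_0-\tfrac12I)\in\cC^{\ell\times\ell}.
\end{equation}
Locally $F_0$ can be taken to be affine in $W$. With $t=n$, an admissible pair interpolates $W$ if and only if
\begin{equation}\label{interp2}
B-A\equiv(B+A)T.
\end{equation}
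Let $\Theta$ be the chain matrix that Lemma~\ref{central} associates with \eqref{T} for $t=n$, and define
\begin{equation}\label{centralpair}
R_c:=\Theta_{11}(0)^{-1},\qquad A_c:=\tau R_c(\Theta_{11}-\Theta_{12}),\qquad B_c:=\tau R_c(\Theta_{11}+\Theta_{12}).
\end{equation}
The pair $(A_c,B_c)$ lies in $\mathcal P_n$, interpolates $W$, and satisfies \eqref{Psi} with $\Sigma=\tau I$ and the lower triangular matrix $R=R_c$. It is the \emph{central}, or maximum entropy, solution.

\section{A review of the case of a scalar numerator}\label{scalar}

We need the result of \cite{BLN} for rectangular contractive functions. The functional below is a matrix version of the dual functional of Byrnes, Georgiou, Lindquist and Megretski \cite{BGLM}.

Fix $t\ge n$, $T\in\cC^{p\times q}$ and a scalar outer function $s\in\K$, and put $\psi:=ss^*$. The Hermitian $p\times p$ elements of $\phi\Hm$ form the real vector space $\mathcal Q=\{k+k^*\mid k\in\K\}$. Let $\mathcal Q_+$ be the open convex cone of those that are positive definite on $\T$. If $Q\in\mathcal Q_+$ and $Q=a^*a$ with $a$ outer, then $a=a^{-*}Q\in\K$. Define
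\begin{equation}\label{dual}
\mathbb J(Q):=\|a\|^2-\|\pi_\K(aT)\|^2-\int\psi\log\det Q .
\end{equation}

\begin{prop}\label{convex}
Up to a constant unitary left factor, there is exactly one outer $a$ such that
\begin{equation}\label{scalareq}
aa^*-bb^*=\psi I,\qquad b=\pi_\K(aT).
\end{equation}
It belongs to $\K$, and $a^*a$ is the unique minimizer in $\mathcal Q_+$ of $\mathbb J$, whose Hessian is everywhere positive definite. The normalized solution depends analytically on $T$ and $s$.
\end{prop}

\begin{proof}
An outer solution satisfies $a=(\psi I+bb^*)a^{-*}$, so it lies in $\K$ by (F1). It is therefore enough to consider outer factors $a$ of elements $Q\in\mathcal Q_+$.

For such a factor put $b:=\pi_\K(aT)$ and $S:=a^{-1}b$. Then $S\equiv T$. Every $\tilde S\equiv T$ satisfies $\pi_\K(a\tilde S)=b$, and hence $\|a\tilde S\|\ge\|b\|$. Consequently
\[
\|a\|^2-\|b\|^2=\max_{\tilde S\equiv T}\int\tr Q(I-\tilde S\tilde S^*),
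\]
and the maximum is attained at $S$. The left member is thus a smooth convex function of $Q$, with derivative $\delta Q\mapsto\int\tr\delta Q\,(I-SS^*)$. It follows that the Hessian of $\mathbb J$ is bounded below by $\int\psi\tr(Q^{-1}\delta Q)^2$, which is positive for $\delta Q\ne0$, and that
\[
\delta\mathbb J(Q;\delta Q)=\int\tr\big(a^{-*}\delta Q\,a^{-1}\Delta\big),\qquad\Delta:=aa^*-bb^*-\psi I\in\mathcal Q .
\]
Write $\Delta=k+k^*$ with $k\in\K$, and take $\delta Q=a^*c+c^*a$ with $c:=\pi_\K(ka)$. Since $ca^{-1}-k\in\phi\Hp$ is orthogonal to $\Delta$, we obtain $\delta\mathbb J=\|\Delta\|^2$. Hence \eqref{scalareq} holds if and only if $Q$ is stationary. This proves uniqueness.

For existence, replace $\psi$ by $\psi_\lambda:=1-\lambda+\lambda\psi$ and consider the set of $\lambda\in[0,1]$ for which \eqref{scalareq} has an outer solution. It contains $0$ by Lemma~\ref{central}, and it is open by the implicit function theorem. The solutions are bounded in a finite-dimensional space, because $(1-\|T\|_\infty^2)\|a\|^2\le p\int\psi_\lambda$. A limit of solutions satisfies $aa^*\ge\psi_\lambda I>0$ on $\T$, and so it is outer by the argument principle. Thus the set is also closed, and it contains $1$. The analytic implicit function theorem gives the last statement.
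\end{proof}

\section{The matrix case}\label{matrix}

It is well known that a strict contraction with first row $e$ has the form $\left[\begin{smallmatrix}e\\ \hat E\Omega\end{smallmatrix}\right]$, where $\Omega^*\Omega=I-e^*e$ and $\hat E$ is again a strict contraction \cite{FF}. This suggests applying Proposition~\ref{convex} to one row at a time. However, the data of the remaining rows would then be multiplied by $\Omega^{-1}$, which is expansive, and there would be no reason for the Pick condition to survive. We therefore transform the problem first.

\subsection{The reflected problem}

\begin{lemma}\label{reflect}
Let $\Theta$ be a chain matrix, and put
\begin{equation}\label{TY}
T:=\Theta_{11}^{-1}\Theta_{12},\qquad Y:=-\Theta_{21}\Theta_{11}^{-1}.
\end{equation}
Then $T\in\cC^{p\times q}$ and $Y\in\cC^{q\times p}$. If $[\,a\ \ b\,]=[\,\alpha\ \ \beta\,]\Theta$, where $a$ and $\alpha$ are $p\times p$, then $aa^*-bb^*=\alpha\alpha^*-\beta\beta^*$, and
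\begin{equation}\label{equiv}
a\in\Hp,\quad b=\pi_\K(aT)\qquad\Longleftrightarrow\qquad\alpha\in\Hp,\quad\beta=\pi_+(\alpha Y^*).
\end{equation}
When these conditions hold, $a(0)=\alpha(0)\Theta_{11}(0)$. If in addition $aa^*>bb^*$ on $\T$, then $a$ is outer if and only if $\alpha$ is outer.
\end{lemma}

\begin{proof}
We have $\Theta^{-1}=\cJ\Theta^*\cJ$, and so $\Theta^*\cJ\Theta=\cJ$ as well. The leading blocks of this identity and of $\Theta\cJ\Theta^*=\cJ$ show that $\|Y\|_\infty<1$ and $\|T\|_\infty<1$. The off-diagonal blocks give $\Theta_{12}=-Y^*\Theta_{22}$ and $\Theta_{21}^*=T\Theta_{22}^*$. Hence
\begin{align}
a&=(\alpha-\beta Y)\Theta_{11},& b&=(\beta-\alpha Y^*)\Theta_{22},\label{forward}\\
\alpha&=a\Theta_{11}^*-b\Theta_{12}^*,&\beta&=(b-aT)\Theta_{22}^* .\label{backward}
\end{align}
Since $\phi\Theta_{22}^*$ is outer, $b-aT\in\phi\Hp$ if and only if $\beta\in\Hp$, and $b\in\phi\Hm$ if and only if $\beta-\alpha Y^*\in\Hm$. When $\beta\in\Hp$, we have $a\in\Hp$ if and only if $\alpha\in\Hp$. These three equivalences together are \eqref{equiv}. The remaining statements follow from the first formula in \eqref{forward}, $Y(0)=0$ and (F2).
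\end{proof}

The function $E=\alpha^{-1}\beta$ is the free parameter in Nevanlinna's description of all interpolants. For $\alpha\in\K$, the condition $\beta=\pi_+(\alpha Y^*)$ is the linearized form of the requirement that $E$ agree with $Y^*$ at the points $1/\bar z_j$. For earlier work that relates the degree of an interpolant to reflected data or to the free parameter, see \cite{AA,MN}.

Next we transfer Proposition~\ref{convex} to the reflected problem.

\begin{lemma}\label{oneblock}
Let $y\in\cC^{q\times p}$, and let $s\in\K_t$ be scalar and outer. There is exactly one outer $\alpha$ with $\alpha(0)=I$ such that
\begin{equation}\label{blockeq}
\alpha\alpha^*-\beta\beta^*=ss^*D,\qquad\beta=\pi_+(\alpha y^*),
\end{equation}
for some constant $D>0$. It belongs to $\K_t$. Moreover, $\alpha$, $\beta$ and $D$ depend analytically on $y$ and $s$, and they depend on $y$ only modulo $\phi_t\Hp$.
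\end{lemma}

\begin{proof}
Let $\alpha$ be an outer solution, and put $h:=\beta-\alpha y^*\in\Hm$. Then
\[
\alpha(\alpha-\beta y)^*=ss^*D+h\beta^*\in\phi_t\Hm .
\]
By (F2), $\alpha-\beta y$ is outer, so $\alpha\in\K_t$ by (F1). For $\alpha\in\K_t$, the projection $\pi_+(\alpha y^*)$ does not change when an element of $\phi_t\Hp$ is added to $y$. Thus congruent elements of $\cC^{q\times p}$ give the same solutions.

Let $\Xi$ be the chain matrix that Lemma~\ref{central} associates with $y'$. Then $\cJ\Xi'\cJ$ also satisfies \eqref{chain}, and its function $Y$ in \eqref{TY} is $(\Xi_{11}^{-1}\Xi_{12})'\equiv y$. By Lemma~\ref{reflect}, applied to this chain matrix, the outer solutions of \eqref{blockeq} with $D=I$ correspond one-to-one to the outer solutions of an equation \eqref{scalareq}. The correspondence commutes with constant left factors. The lemma now follows from Proposition~\ref{convex} on multiplying from the left by $\alpha(0)^{-1}$.
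\end{proof}

\subsection{Deflation}

Partition $Y\in\cC^{q\times p}$ as $Y=[\,y\ \ \tilde Y\,]$, with $p_1$ and $p_2$ columns. Suppose that $\alpha_1$ and $L_1$ are outer $p_1\times p_1$ functions such that
\begin{equation}\label{first}
\alpha_1\alpha_1^*-\beta_1\beta_1^*=L_1^*L_1,\qquad\beta_1=\pi_+(\alpha_1y^*).
\end{equation}
Then $e:=\alpha_1^{-1}\beta_1$ lies in $\Hp$ and $\|e\|_\infty<1$, so $I-ye$ is outer. Let $\Omega$ be the normalized outer function with $\Omega^*\Omega=I-e^*e$, and define
\begin{equation}\label{Yhat}
\hat Y:=\Omega(I-ye)^{-1}\tilde Y .
\end{equation}
This is a Redheffer product \cite{Redheffer} of $Y$ with an isometry. The next lemma is the key step of the paper. It shows that $\hat Y$ is the data of the remaining rows.

\begin{lemma}\label{deflate}
The function $\hat Y$ belongs to $\cC^{q\times p_2}$, and $\|\hat Y\|_\infty\le\|Y\|_\infty$. For each $p_2\times p_2$ function $\alpha_2\in\Hp$ there is exactly one pair $\xi,\gamma\in\Hp$ with $\xi(0)=0$ such that
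\begin{equation}\label{cross}
\xi\alpha_1^*-\beta_2\beta_1^*=\gamma^*L_1,\qquad\text{where }\beta_2:=\pi_+(\xi y^*+\alpha_2\tilde Y^*).
\end{equation}
With $\hat\beta:=\pi_+(\alpha_2\hat Y^*)$, this pair satisfies
\begin{equation}\label{schur}
\beta_2=\xi e+\hat\beta\Omega,\qquad\xi\xi^*-\beta_2\beta_2^*=\gamma^*\gamma-\hat\beta\hat\beta^* .
\end{equation}
If $\alpha_1$ and some row of $\alpha_2$ belong to $\K_t$, then so does the corresponding row of $\xi$.
\end{lemma}

\begin{proof}
Clearly $\hat Y\in\Hp$ and $\hat Y(0)=0$. Put $\kappa:=\|Y\|_\infty<1$. Fix a point of $\T$ and a row vector $v$, and let $w:=v\Omega(I-ye)^{-1}$. Then $w=(wy)e+v\Omega$. Since $e^*e+\Omega^*\Omega=I$, this gives $|w|^2\le|wy|^2+|v|^2$, and therefore
\[
|v\hat Y|^2=|w\tilde Y|^2\le\kappa^2|w|^2-|wy|^2\le\kappa^2|v|^2 .
\]

For the second statement, consider the relation
\begin{equation}\label{M}
[\,\xi\ \ \beta_2\,]=[\,\gamma^*\ \ \hat\beta\,]M,\qquad
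M:=\begin{bmatrix}L_1^{-*}\alpha_1&L_1^{-*}\beta_1\\ \Omega^{-*}e^*&\Omega^{-*}\end{bmatrix},
\end{equation}
in which $\xi,\gamma\in\Hp$, while $\beta_2$ and $\hat\beta$ are arbitrary for the moment. By \eqref{first} and the definitions of $e$ and $\Omega$, we have $M\cJ M^*=\cJ$ with $\cJ=\diag(I_{p_1},-I_q)$. Hence \eqref{M} implies the second identity in \eqref{schur}. Since $M^{-1}=\cJ M^*\cJ$, the relation \eqref{M} is equivalent to
\begin{equation}\label{Minv}
\gamma^*L_1=\xi\alpha_1^*-\beta_2\beta_1^*,\qquad\hat\beta\Omega=\beta_2-\xi e .
\end{equation}
In particular, $\beta_2\in\Hp$ if and only if $\hat\beta\in\Hp$. Furthermore, \eqref{M} and \eqref{Yhat} give
\[
\beta_2-\xi y^*-\alpha_2\tilde Y^*=\gamma^*L_1^{-*}(\beta_1-\alpha_1y^*)+(\hat\beta-\alpha_2\hat Y^*)\,\Omega^{-*}(I-ye)^* .
\]
The first term on the right lies in $\Hm$ by \eqref{first} and (F1), and $\Omega^{-*}(I-ye)^*$ is the adjoint of an outer function. So the left member lies in $\Hm$ if and only if $\hat\beta-\alpha_2\hat Y^*$ does. We conclude that, under \eqref{M},
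\begin{equation}\label{iff}
\beta_2=\pi_+(\xi y^*+\alpha_2\tilde Y^*)\quad\Longleftrightarrow\quad\hat\beta=\pi_+(\alpha_2\hat Y^*).
\end{equation}

It follows that a pair $\xi,\gamma\in\Hp$ satisfies \eqref{cross} if and only if
\begin{equation}\label{xi}
\xi=\gamma^*L_1^{-*}\alpha_1+\hat\beta\Omega^{-*}e^*,\qquad\hat\beta=\pi_+(\alpha_2\hat Y^*).
\end{equation}
Indeed, given \eqref{cross}, define $\hat\beta$ by \eqref{Minv}; given \eqref{xi}, define $\beta_2$ by \eqref{M}. In either case \eqref{M} holds, so that \eqref{iff} applies and \eqref{schur} is satisfied. Now \eqref{xi} can be written
\begin{equation}\label{split}
\xi\alpha_1^{-1}-(L_1^{-1}\gamma)^*=\hat\beta\Omega^{-*}e^*\alpha_1^{-1}.
\end{equation}
The right member is known, and it can be expressed in exactly one way as $X-Z^*$ with $X,Z\in\Hp$ and $X(0)=0$. Since $\alpha_1$ and $L_1$ are outer, the unique solution is $\xi=X\alpha_1$, $\gamma=L_1Z$.

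Finally, if a row of $\alpha_2$ lies in $\K_t$, then so does the same row of $\hat\beta$. If also $\alpha_1\in\K_t$, then \eqref{xi} and (F1) show that this row of $\xi$ lies in $\phi_t\Hm$, and hence in $\K_t$.
\end{proof}

We can now solve the reflected problem. Block matrices refer to a partition $p=\ell_1+\dots+\ell_\nu$.

\begin{prop}\label{triangular}
Let $Y\in\cC^{q\times p}$ and $n\le t_1\le\dots\le t_\nu$, and let $s_i\in\K_{t_i}$ be scalar and outer. There is exactly one outer, block lower triangular $\alpha$ with $\alpha(0)=I$ such that
\begin{equation}\label{trieq}
\alpha\alpha^*-\beta\beta^*=L^*L,\qquad\beta=\pi_+(\alpha Y^*),
\end{equation}
for some block upper triangular $L\in\Hp$ whose $i$th diagonal block is $s_i$ times a constant nonsingular matrix. The $i$th block row of $\alpha$ belongs to $\K_{t_i}$, and $\alpha$ depends analytically on $Y,s_1,\dots,s_\nu$.
\end{prop}

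\begin{proof}
We use induction on $\nu$, the case $\nu=1$ being Lemma~\ref{oneblock}. For $\nu>1$ write
\[
\alpha=\begin{bmatrix}\alpha_1&0\\ \xi&\alpha_2\end{bmatrix},\qquad
\beta=\begin{bmatrix}\beta_1\\ \beta_2\end{bmatrix},\qquad
L=\begin{bmatrix}L_1&\gamma\\0&L_2\end{bmatrix},\qquad Y=[\,y\ \ \tilde Y\,],
\]
where $\alpha_1$ is $\ell_1\times\ell_1$. The function $\alpha$ is outer if and only if $\alpha_1,\alpha_2$ are outer and $\xi\in\Hp$.

The $(1,1)$ block of \eqref{trieq} is \eqref{blockeq} with $s=s_1$. It determines $\alpha_1\in\K_{t_1}$ and $D$. After multiplying the first block row of $L$ by a constant unitary matrix, we may assume that $L_1=s_1D^{1/2}$. The $(2,1)$ block is \eqref{cross}. By Lemma~\ref{deflate} it has, for each $\alpha_2$, exactly one solution $\xi,\gamma$ with $\xi(0)=0$. In view of \eqref{schur}, the $(2,2)$ block then becomes
\[
\alpha_2\alpha_2^*-\hat\beta\hat\beta^*=L_2^*L_2,\qquad\hat\beta=\pi_+(\alpha_2\hat Y^*).
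\]
This is \eqref{trieq} with $\nu-1$ blocks and the data $\hat Y\in\cC^{q\times(p-\ell_1)}$, which do not depend on $\alpha_2$. By the induction hypothesis it has exactly one solution $\alpha_2$ of the required kind.

The statement about the rows follows from the last part of Lemma~\ref{deflate}, since $\K_{t_1}\subset\K_{t_i}$. Analytic dependence follows from Lemma~\ref{oneblock}, the induction hypothesis and the formulas \eqref{Yhat} and \eqref{split}.
\end{proof}

\section{Main results}\label{results}

\subsection{Assignment of the spectral zeros}

A group of $n$ spectral zeros is described by a polynomial in $\mathcal S_n$, as in \eqref{zeros}. Recall that $(A_c,B_c,R_c)$ is the central solution \eqref{centralpair} for the data $W$.

\begin{thm}\label{main}
For each $W\in\mathcal W_+$ and all $\sigma_1,\dots,\sigma_\ell\in\mathcal S_n$ there is exactly one pair $(A,B)\in\mathcal P_n$ that interpolates $W$ and has the following two properties.
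\begin{enumerate}
\item[(i)] The matrix $(AB_c^*+BA_c^*)R_c^{-*}$ is lower triangular.
\item[(ii)] $\frac12(AB^*+BA^*)=\Lambda^*\Lambda$ for an upper triangular matrix polynomial $\Lambda$ whose diagonal entries are nonzero constant multiples of $\sigma_1,\dots,\sigma_\ell$.
\end{enumerate}
Its spectral zeros are given by
\[
\det\Sigma=\sigma_1\sigma_2\cdots\sigma_\ell .
\]
The map $(W,\sigma_1,\dots,\sigma_\ell)\mapsto(A,B)$ is one-to-one and real-analytic, and $(A,B)$ is real if the data and the $\sigma_i$ are real. For fixed $\sigma_1,\dots,\sigma_\ell$ and all $W$ outside a closed subset of $\mathcal W_+$ of measure zero, no spectral zero is cancelled and $F=\frac12A^{-1}B$ has McMillan degree exactly $\ell n$.
\end{thm}

Condition (i) is linear in $(A,B)$. Note that the factors in (ii) stand in the opposite order to those in \eqref{Psi}, so $\Sigma$ itself need not be triangular.

We deduce Theorem~\ref{main} from a more general statement, in which block matrices refer to a partition $\ell=\ell_1+\dots+\ell_\nu$.

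\begin{thm}\label{general}
Let $W\in\mathcal W_+$, $n\le t_1\le\dots\le t_\nu$ and $\sigma_i\in\mathcal S_{t_i}$. There is exactly one admissible pair $(A,B)$ with $\deg(B-A)\le n$ that interpolates $W$ and has the following two properties.
\begin{enumerate}
\item[(i)] The matrix $(AB_c^*+BA_c^*)R_c^{-*}$ is block lower triangular.
\item[(ii)] $\frac12(AB^*+BA^*)=\Lambda^*\Lambda$ for a block upper triangular matrix polynomial $\Lambda$ whose $i$th diagonal block is $\sigma_i$ times a constant nonsingular matrix.
\end{enumerate}
The $i$th block row of $[\,A\ \ B\,]$ has degree at most $t_i$, so that $\deg F\le\sum_i\ell_it_i$, and $\det\Sigma=\prod_i\sigma_i^{\ell_i}$. The pair is a real-analytic function of $(W,\sigma_1,\dots,\sigma_\nu)$, and it is real if the data and the $\sigma_i$ are real.
\end{thm}

\begin{proof}
Let $\Theta$ be the chain matrix in \eqref{centralpair}, and let $T$ and $Y$ be given by \eqref{TY}. This $T$ is congruent to \eqref{T} modulo $\phi_n\Hp$. Make the invertible change of variables
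\begin{equation}\label{change}
a=\frac{R_c^{-1}(B+A)}{2\tau},\qquad b=\frac{R_c^{-1}(B-A)}{2\tau},\qquad[\,a\ \ b\,]=[\,\alpha\ \ \beta\,]\Theta .
\end{equation}
By Lemma~\ref{reflect}, \eqref{backward} and \eqref{centralpair},
\begin{equation}\label{dictionary}
\alpha\alpha^*-\beta\beta^*=aa^*-bb^*=\frac{R_c^{-1}\Psi R_c^{-*}}{\tau\tau^*},\qquad
\alpha=\frac{R_c^{-1}(AB_c^*+BA_c^*)R_c^{-*}}{2\tau\tau^*}.
\end{equation}

Suppose that $(A,B)$ has the stated properties. The bound on $\deg(B-A)$ and \eqref{interp2} say that $b=\pi_{\K_n}(aT)$. Since $A=\tau R_c(a-b)$ is outer, so is $a$ by (F2). Also $a(0)=\Theta_{11}(0)$. By Lemma~\ref{reflect}, $\alpha$ is outer, $\alpha(0)=I$ and $\beta=\pi_+(\alpha Y^*)$. Since $R_c$ is lower triangular, \eqref{dictionary} and (i) show that $\alpha$ is block lower triangular. Likewise (ii) gives \eqref{trieq} with $L=\Lambda R_c^{-*}/\tau$ and $s_i=\sigma_i/\tau\in\K_{t_i}$. Thus $\alpha$ is the solution in Proposition~\ref{triangular}, which proves uniqueness.

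Conversely, take $\alpha$, $\beta$ and $L$ from Proposition~\ref{triangular} with these $s_i$, and define $a,b,A,B$ by \eqref{change}. By Lemma~\ref{reflect}, $a$ is outer, $a(0)=R_c^{-1}$ and $b=\pi_{\K_n}(aT)$. In particular $b(0)=0$. From \eqref{backward} we have
\[
a=(\alpha+b\Theta_{12}^*)\Theta_{11}^{-*},
\]
so the $i$th block row of $a$ lies in $\K_{t_i}$ by (F1). Hence $A$ and $B$ are polynomials with the stated degree bounds, $A(0)=B(0)=I$, and \eqref{interp2} holds. By \eqref{dictionary}, $\Psi>0$ on $\T$, and $A$ is outer by (F2). Properties (i) and (ii) follow from \eqref{dictionary} with $\Lambda:=\tau LR_c^*$. This function is outer, and $\Lambda=\Lambda^{-*}\Psi$ has no finite poles outside $\bar\D$, so it is a polynomial.

By (ii) and \eqref{Psi}, the outer polynomials $\det\Sigma$ and $\prod_i\sigma_i^{\ell_i}$ have proportional moduli on $\T$. Both equal $1$ at the origin, so they coincide. Analytic dependence follows from Lemma~\ref{central} and Proposition~\ref{triangular}. For real data we may take $F_0$ in \eqref{T} real, and then the central solution is real. If the $\sigma_i$ are real too, conjugation of the coefficients of $(A,B)$ preserves all the requirements, and $(A,B)$ is real by uniqueness.
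\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\ell_i=1$ and $t_i=n$ in Theorem~\ref{general}. The function $\Lambda$ is outer and upper triangular, so $\Psi$ determines it up to a constant diagonal unitary factor. Hence $(A,B)$ determines the $\sigma_i$ as well as $W$, and the map is one-to-one.

It remains to prove the last statement. Let $r(W)$ be the resultant of the monic polynomials $z^{\ell n}\det A(1/z)$ and $z^{\ell n}\det\Sigma(1/z)$. If $r(W)\ne0$, there is no cancellation in $\det V$, which then has degree $\ell n$. Hence $\deg V=\ell n$. The outer spectral factor $V$ has the same McMillan degree as $F$ \cite[Chapter 6]{LP}, so $\deg F=\ell n$.

Since $r$ is real-analytic on the connected set $\mathcal W_+$, it suffices to find one $W$ with $r(W)\ne0$. Choose $\mu\in\D$ different from all the prescribed zeros, and put $A=(1-\mu z)^nI$. Let $F\in\Hp$ be diagonal, with $F(0)=\frac12I$ and $F_{ii}+F_{ii}^*$ a positive multiple of $\sigma_i\sigma_i^*/(A_{ii}A_{ii}^*)$, and put $B=2AF$. Then $(A,B)\in\mathcal P_n$. The values $W$ of $F$ at the nodes are diagonal, and therefore so is their central solution. Thus $(A,B)$ satisfies (i) and (ii), and $r(W)\ne0$.
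\end{proof}

For $\nu=1$ and $t_1=n$, condition (i) is void and (ii) says that $\Sigma=\sigma_1I$, so Theorem~\ref{general} reduces to the parameterization in \cite{BLN}. The row degrees $t_i$ play the role of the observability indices in \cite{CL19}. Theorem~\ref{general} shows that they may be unequal as long as none is less than $n$. No result that is valid for all data can dispense with this proviso.

\begin{prop}\label{sharp}
There is a $W\in\mathcal W_+$ such that, for every admissible pair interpolating $W$, each row of $[\,A\ \ B\,]$ has degree at least $n$.
\end{prop}

\begin{proof}
Let $\theta$ be a Blaschke product of degree $n$ that divides $\phi_n$ and vanishes at the origin, and let $W$ be the data corresponding to $T=\frac12\theta I$. By \eqref{interp2}, $B-A$ vanishes at the $n$ zeros of $\theta$. If some row of $[\,A\ \ B\,]$ has degree less than $n$, that row of $B-A$ is therefore zero. By \eqref{interp2} again, the same row of $A$ vanishes at the zero of $\phi_n/\theta$. This is impossible, since $A$ is outer.
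\end{proof}

\subsection{Computing the interpolant}

The proof of Theorem~\ref{main} is constructive and yields the following algorithm.
\begin{enumerate}
\item Compute $\Theta$ by solving the linear equations in Lemma~\ref{central}, and put $Y_1:=-\Theta_{21}\Theta_{11}^{-1}$.
\item For $i=1,\dots,\ell$, write $Y_i=[\,y_i\ \ \tilde Y_i\,]$, where $y_i$ is a column. Solve \eqref{blockeq} with $y=y_i$ and $s=\sigma_i/\tau$ by minimizing \eqref{dual}, as in the proof of Lemma~\ref{oneblock}, and put $e_i:=\beta/\alpha$. If $i<\ell$, compute the outer factor in $\Omega_i^*\Omega_i=I-e_i^*e_i$ and put
\[
Y_{i+1}:=\Omega_i(I-y_ie_i)^{-1}\tilde Y_i .
\]
\item Let $E$ be the matrix whose $i$th row is $e_i\Omega_{i-1}\cdots\Omega_1$. Then
\[
F=\tfrac12(I-S)^{-1}(I+S),\qquad S=(\Theta_{11}+E\Theta_{21})^{-1}(\Theta_{12}+E\Theta_{22}).
\]
\end{enumerate}
To verify the last step, note that the first identity in \eqref{schur} gives $E=\alpha^{-1}\beta$ for the solution of \eqref{trieq}, and then $S=a^{-1}b$ by \eqref{change}.

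Each minimization has $2n+1$ real variables, or $n+1$ in the real case, and a positive definite Hessian. The row $e_i$ has degree at most $n$, so $\Omega_i$ comes from a standard spectral factorization of order at most $n$. By Lemma~\ref{oneblock}, the $Y_i$ are needed only modulo $\phi_n\Hp$, that is, at the nodes. The size of the subproblems therefore does not grow with $i$.

\subsection{The Covariance Extension Equation}

Now let the data be real. Put $H:=I_\ell\otimes(1,0,\dots,0)$, $\Pi(z):=I_\ell\otimes(z^{n-1},\dots,z,1)$ and $J:=I_\ell\otimes J_n$, where $J_n$ is the $n\times n$ upward shift. Define $\mathbf A\in\mathbb R^{\ell n\times\ell}$ by $z^nA(1/z)=z^nI+\Pi(z)\mathbf A$, define $\mathbf B$ and $\mathbf\Sigma$ in the same way, and let $G:=\frac12(\mathbf B-\mathbf A)$. It is shown in \cite[Section IV]{CL19} that the interpolation conditions can be written $G=u+U(\mathbf A+G)$, where the matrix $u$ and the linear operator $U$ are linear in the values of \eqref{T} at the nodes. The CEE is the equation
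\begin{equation}\label{CEE}
P=\Gamma(P-PH'HP)\Gamma'+\big(u+U(\Gamma PH'+\mathbf\Sigma)\big)\big(u+U(\Gamma PH'+\mathbf\Sigma)\big)',
\end{equation}
where $\Gamma:=J-\mathbf\Sigma H$. The homotopy proposed in \cite{CL19} replaces $(u,U)$ by $(\lambda u,\lambda U)$ and keeps $\mathbf\Sigma$ fixed. If we keep only the eigenvalues of $\Gamma$ fixed, there is always a path that reaches $\lambda=1$.

\begin{cor}\label{cee}
Let $W\in\mathcal W_+$ and $\sigma_1,\dots,\sigma_\ell\in\mathcal S_n$ be real. There is a real-analytic path $(P(\lambda),\mathbf\Sigma(\lambda))$, $0\le\lambda\le1$, starting at $P=0$ and $\Sigma=\diag(\sigma_1,\dots,\sigma_\ell)$, along which \eqref{CEE} holds with the parameters $(\lambda u,\lambda U)$ and
\[
P\ge0,\qquad HPH'<I,\qquad\det(I-z\Gamma)=\sigma_1(z)\cdots\sigma_\ell(z).
\]
At $\lambda=1$ the pair of Theorem~\ref{main} is given by
\[
\mathbf A=(I-U)(\Gamma PH'+\mathbf\Sigma)-u,\qquad\mathbf B=(I+U)(\Gamma PH'+\mathbf\Sigma)+u .
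\]
\end{cor}

\begin{proof}
The function $\lambda T\in\cC^{\ell\times\ell}$ defines real data in $\mathcal W_+$ with the parameters $(\lambda u,\lambda U)$. Theorem~\ref{main} and \eqref{Psi} provide $A$, $B$, $\Sigma$ and $R$ as real-analytic functions of $\lambda$. At $\lambda=0$ we have $A=B=\Sigma=\diag(\sigma_1,\dots,\sigma_\ell)$ by uniqueness. Put $\mathbf F:=J-\mathbf AH$ and $K:=(\mathbf\Sigma-\mathbf A)R$. Then $\mathbf F$ is stable, $\det(I-z\Gamma)=\det\Sigma(z)$, and by \cite[Lemma 1]{CL19}
\[
F=\tfrac12I+zH(I-z\mathbf F)^{-1}G,\qquad V=R+zH(I-z\mathbf F)^{-1}K .
\]
Let $P\ge0$ solve $P=\mathbf FP\mathbf F'+KK'$. It is real-analytic in $\lambda$ and vanishes at $\lambda=0$. Comparing Fourier coefficients in $VV^*=F+F^*$ and using the observability of $(H,\mathbf F)$, we obtain
\[
HPH'+RR'=I,\qquad G=\mathbf FPH'+KR'=\Gamma PH'+\mathbf\Sigma-\mathbf A .
\]
Since $\mathbf F=\Gamma+(\mathbf\Sigma-\mathbf A)H$, the Lyapunov equation for $P$ becomes $P=\Gamma(P-PH'HP)\Gamma'+GG'$. Finally $G=u+U(\mathbf A+G)$, with $(u,U)$ scaled by $\lambda$, gives \eqref{CEE} and the formulas for $\mathbf A$ and $\mathbf B$.
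\end{proof}

\section{A simple illustrative example}\label{example}

The obvious way to give each channel its own zeros would be to put $\Sigma=\diag(\sigma_1,\dots,\sigma_\ell)$ in \eqref{CEE}. The following example shows that this can fail. Let $\ell=2$, $n=1$ and
\[
F(0)=\tfrac12I,\qquad F^{(1)}(0)=G=\begin{bmatrix}0.88&-0.10\\-0.10&0.88\end{bmatrix},
\]
and prescribe the spectral zeros $\frac12$ and $-\frac12$. The matrix $C:=I-GG'$ has the eigenvectors $v_\pm=(1,\pm1)'/\sqrt2$, with eigenvalues $c_+=0.3916$ and $c_-=0.0396$. In particular, the data lie in $\mathcal W_+$.

For the diagonal choice we have $\Gamma=\diag(\frac12,-\frac12)$. With $D:=I-P$, equation \eqref{CEE} reads
\[
D+\Gamma(D-D^2)\Gamma'=C .
\]
If $0\le P\le I$, then $D\le C\le\frac12I$, and so $\frac12D\le D-D^2\le D$. Put $d_\pm:=v_\pm'Dv_\pm$. Since $\Gamma'v_\pm=\frac12v_\mp$, we obtain
\[
c_+\le d_++\tfrac14d_-\le8\big(d_-+\tfrac18d_+\big)\le8c_- ,
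\]
which is false. Hence the CEE has no such solution.

In our algorithm each stage reduces to a quadratic equation. If $y_i\equiv z\eta$ modulo $z^2\Hp$ and the zero is $\zeta=\pm\frac12$, then \eqref{blockeq} is solved by $\alpha=1-\zeta z/x$, where $x$ is the larger root of
\[
x^2-(1+\zeta^2)x+\zeta^2(1-|\eta|^2)=0 .
\]
To four decimals, the first stage has $|\eta|^2=0.6407$ and $x=1.1735$, and the second has $|\eta|^2=0.9257$ and $x=1.2350$. The result is $A=I+z(N-G)$ and $B=I+z(N+G)$, where
\[
N=-\begin{bmatrix}0.0919&0.0750\\0.0738&0.0311\end{bmatrix}.
\]
Here $\Psi=C+NN'+zN+z^{-1}N'$. Up to rounding, its first column vanishes at $z=2$ and its determinant vanishes at $z=-2$, as (ii) requires.

\section{Concluding remarks}\label{conclusion}

For full matrix data with a positive definite Pick matrix, all $\ell n$ spectral zeros can serve as independent design parameters. Once the triangular structure of Theorem~\ref{main} is imposed, we have existence, uniqueness, smooth dependence and convex computation, as in the scalar theory. The interpolant is defined relative to the grouping of the zeros and the ordering of the channels, and these are left to the designer.

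Three matters are not settled here. First, the triangular family does not exhaust the solutions of degree at most $\ell n$. Second, when $n$ is odd and fewer than $\ell$ of the zeros are real, some groups fail to be self-conjugate, and the construction need not give a real interpolant. Third, Lemma~\ref{deflate} controls the degree only because all rows share the Blaschke product $\phi_n$, so tangential data will require a further idea.

\end{document}
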